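# Normalizing Linear Temporal Logic and Alternating Automata by Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 1992, Chang, Manna, and Pnueli showed that every LTL formula has an equivalent in $\Delta_2$, the class of formulas with one alternation between strong and weak operators. Esparza, Rubio, and Sickert lowered the cost of this normalization to a single exponential. We sharpen their theorem and extend it to all $\omega$-regular languages. First, every formula of length $n$ has an equivalent $\Delta_2$-formula with $O(n^{25/9}\log n)$ distinct subformulas, and $\Omega(n^{11/5}/\log n)$ are necessary in the worst case. For inputs in $\Delta_3$ the cost is quadratic, up to logarithmic factors. Second, every alternating parity automaton with $n$ states and $d$ priorities has an equivalent weak alternating automaton with one alternation and $(2n+3)2^{nd}$ states. For fixed $d\ge2$ this is optimal up to a constant factor in the exponent.

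## 1 Introduction

The safety-progress hierarchy, which goes back to Lichtenstein, Pnueli, and Zuck [LPZ85], classifies temporal properties by their behavior in the limit. Chang, Manna, and Pnueli [CMP92] described its classes by alternations of strong and weak operators, and proved the *Normalization Theorem*: every LTL formula is equivalent to a formula of $\Delta_2$. The automata counterpart of $\Delta_2$ is the class AWW[2] of weak alternating automata whose paths switch at most once between accepting and rejecting states. Let us recall what is known about the cost of reaching these normal forms.

- The original procedure is non-elementary. Sickert and Esparza [SE20], and Esparza, Rubio, and Sickert [ERS24], turn a formula of length $n$ into a disjunction of up to $2^n$ formulas with $O(n)$ subformulas each. Recent work still relies on this exponential bound [WPDV26]. No lower bound is given in [SE20, ERS24].
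- The same papers translate *very weak* automata with $n$ states and $m$ letters into AWW[2] with $2^{O(nm)}$ states. This covers only star-free languages. For other alternating automata their route passes through deterministic automata and is double exponential, already for weak automata.
- Alternating Büchi and parity automata can be made weak at quadratic and quasi-polynomial cost, respectively [KV01, DJL19]. The number of alternations in the result is not bounded by a constant.

We measure a normal form by its *dag size*, the number of its distinct subformulas. This is the measure that governs the number of states of its alternating automaton. The paper contains three main results.

1. **A subcubic normal form for LTL.** Every formula of length $n$ has an equivalent $\Delta_2$-formula with $O(n^{16/9})$ disjuncts and dag size $O(n^{25/9}\log n)$, computable in polynomial time. Written out as a tree, it still meets the bound $2^{O(n)}$ of [ERS24]. For inputs in $\Delta_3$, dag size $O(n^2\log n)$ suffices.
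2. **A single exponential normal form for all $\omega$-regular languages.** Every alternating parity automaton with $n$ states and $d$ priorities has an equivalent AWW[2] with $(2n+3)2^{nd}$ states, whatever the alphabet. This covers weak and Büchi automata with $d=2$.
3. **Lower bounds.** Some formulas of length $O(n)$ require dag size $\Omega(n^{11/5}/\log n)$, and some formulas of $\Pi_3$ require $\Omega(n^2/\log n)$. Some very weak automata with $O(n)$ states require $2^{\Omega(n)}$ states.

So the cost of normalizing LTL grows with an exponent strictly between 2 and 3, and the cost of normalizing weak or Büchi automata is $2^{\Theta(n)}$.

The procedure of [ERS24] guesses *which* limit formulas hold. Ours guess a single *number*, from which the missing information can be recovered by safety formulas. The underlying trick is the census argument of complexity theory [Hem89], in the form of Berkowitz's pseudo-complements [Ber82]. Weighted counts for tree-shaped queries appear in Gottlob's work on NP trees [Got95]. We also use formula balancing in the style of Brent [Bre74], backward deterministic runs as in [CM03, PW17], and Wagner's chains of nested loops [Wag79]. The final rewriting of both constructions is adapted from [SE20, ERS24].

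Section 2 fixes notation. Sections 3, 4, and 5 prove results (1), (2), and (3), and Section 6 concludes.

## 2 Preliminaries

The letter at position $t\geq 0$ of an infinite word $w$ is $w[t]$, and the suffix starting there is $w_t$. A statement holds *at late positions* if it holds at all but finitely many positions.

### 2.1 Linear Temporal Logic

Formulas are in negation normal form. They are built from $\mathbf{tt}$, $\mathbf{ff}$, and literals with $\wedge,\vee,\mathbf X$, the *strong* operators $\mathbf U,\mathbf M$, and the *weak* operators $\mathbf W,\mathbf R$. The semantics and the abbreviations $\mathbf F,\mathbf G$ are the usual ones. The *length* of $\varphi$ is the number of nodes of its syntax tree. Pushing a negation through $\varphi$ gives a formula $\overline\varphi$ of the same length. We write $[\varphi]\in\{0,1\}$ for the truth value of $\varphi$, as a function of the word and the position.

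In each of $\eta\,\mathbf U\,\gamma$, $\eta\,\mathbf W\,\gamma$, $\gamma\,\mathbf M\,\eta$, and $\gamma\,\mathbf R\,\eta$, we call $\eta$ the *hold* and $\gamma$ the *goal*. Such a formula $\xi$ has a strong version $\xi^s$ and a weak version $\xi^w$, obtained by exchanging $\mathbf U$ with $\mathbf W$, or $\mathbf M$ with $\mathbf R$. The semantics gives three facts.

- **(F1)** $[\xi^w]=[\xi^s]+[\mathbf G(\eta\wedge\overline\gamma)]$.
- **(F2)** On a word satisfying $\mathbf{FG}\eta$ or $\mathbf{FG}\overline\gamma$, the truth value of $\xi$ is eventually constant.
- **(F3)** $\xi^w$ is equivalent to the corresponding strong formula with hold $\eta$ and goal $\gamma\vee\mathbf G\eta$.

The class $\Sigma_0=\Pi_0$ consists of the propositional formulas. $\Sigma_{i+1}$ is the closure of $\Pi_i$ under $\wedge,\vee,\mathbf X$ and strong operators. $\Pi_{i+1}$ is the closure of $\Sigma_i$ under $\wedge,\vee,\mathbf X$ and weak operators. $\Delta_i$ is the closure of $\Sigma_i\cup\Pi_i$ under $\wedge,\vee$. Negation exchanges $\Sigma_i$ and $\Pi_i$.

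### 2.2 Alternating automata

An alternating parity automaton has a set $Q$ of states, an initial formula $\theta_0$, transitions $\delta(q,a)$, and priorities $\Omega\colon Q\to\{1,\dots,d\}$. Both $\theta_0$ and $\delta(q,a)$ are positive Boolean formulas over $Q$. A run tree is accepting if, on each infinite branch, the largest priority seen infinitely often is even.

Büchi automata, and in particular weak ones, have $d=2$. Their states of priority 2 are *accepting*, and the others are *rejecting*. Draw an edge from $q$ to $q'$ if $q'$ occurs in some $\delta(q,a)$. A Büchi automaton is in AWW[2] if each path changes priority at most once.

We use two standard translations. A formula of dag size $s$ has a very weak alternating automaton with $O(s)$ states, which can be chosen in AWW[2] if the formula is in $\Delta_2$ [ERS24, Section 6.2]. Dualizing the transitions of a weak automaton, and exchanging accepting and rejecting states, complements the language of every state [MS87].

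## 3 A Subcubic Normalization Theorem for LTL

Section 3.1 reduces normalization to finding a suitable number, called an offset. Sections 3.2 and 3.3 construct one with a small range, and Section 3.4 derives the theorem. Throughout, $\alpha:=16/9$.

### 3.1 Counters and offsets

Consider $\mathbf{FG}\bigvee_{i=1}^m(a_i\wedge\mathbf Fb_i)$. A case distinction on the set of $b_i$ that hold infinitely often has $2^m$ cases. Instead, let $g$ be the number of $b_i$ that hold only finitely often. If $g=k$, then at late positions $\mathbf Fb_i$ is equivalent to "at least $k$ of the formulas $\mathbf G\neg b_j$ with $j\ne i$ hold". This is a $\Pi_1$-statement, and $m+1$ cases suffice. We now make this idea compositional.

**Definition 3.1.** A *quantity* assigns a natural number to each word and position. We write $E\approx E'$ if, on every word, $E$ and $E'$ agree at late positions.

A *counter* of range $R$ is a sequence $f=(f_1,\dots,f_R)$ of $\Pi_1$-formulas with $f_{k+1}\models f_k$. We put $f_k:=\mathbf{ff}$ for $k>R$. The counter *tracks* $E$ if $\sum_k[f_k]\approx E$.

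An *offset* is a trackable quantity that depends on the word but not on the position. An offset $u$ *supports* $\psi$ if $u+[\psi]$ is trackable.

We always truncate a counter at a known upper bound for the quantity it tracks.

**Lemma 3.2.**

1. Constants, and $[\psi]$ for $\psi\in\Pi_1$, are trackable. If $E$ and $E'$ are trackable, then so are $E+E'$, $\max(E,E')$, $\min(E,E')$, and $\max(E-1,0)$.
2. If $u$ supports $\psi$ and $u'$ is an offset, then $u+u'$ supports $\psi$.
3. If $u$ supports $\psi_1$ and $\psi_2$, then it supports $\psi_1\wedge\psi_2$, $\psi_1\vee\psi_2$, $\mathbf X\psi_1$, $\psi_1\mathbf W\psi_2$, $\psi_1\mathbf R\psi_2$, and $\mathbf{FG}\psi_1$.

On counters of range at most $R$, each of these operations, called a *step*, creates $O(R\log R)$ subformulas.

*Proof.* (1) Maximum and minimum are componentwise $\vee$ and $\wedge$, and decrementing drops the first component. Adding two counters means merging two sorted sequences of bits. Batcher's network [Bat68] does this with $O(R\log R)$ gates $\wedge,\vee$ in depth $O(\log R)$. Part (2) follows from (1).

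(3) Apply the operator componentwise to the counters for $u+[\psi_1]$ and $u+[\psi_2]$, using $\mathbf G$ in place of $\mathbf{FG}$. At late positions, the components of index at most $u$ are true, those of index above $u+1$ are false, and those of index $u+1$ agree with $\psi_1$ and $\psi_2$. The claim follows because the operators are monotonic, look only into the future, and preserve constant truth values, and because $[\mathbf G\psi_1]\approx[\mathbf{FG}\psi_1]$. ∎

**Lemma 3.3 (Offset Lemma).** Let $\varphi$ have length $n$. Let $g\le R$ be an offset, tracked by $(g_1,\dots,g_R)$, that supports every strong subformula occurring inside a weak subformula of $\varphi$. Then there are formulas $\varphi\langle k\rangle\in\Sigma_2$ with
$$\varphi\equiv\bigvee_{k=0}^R\big(\varphi\langle k\rangle\wedge\mathbf{GF}\,\overline{g_{k+1}}\big).$$
Apart from the given counters and their negations, the right-hand side has $O(n(R+1))$ subformulas.

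*Proof.* For a supported formula $\xi$, let $\xi_k$ be component $k+1$ of the counter for $g+[\xi]$. At late positions, $\xi_k$ is false if $g<k$, and agrees with $\xi$ if $g=k$.

For $\psi$ inside a weak subformula, we define $\psi\{k\}\in\Pi_1$ homomorphically, with one exception. A strong formula $\xi$ becomes its weak version with hold $\eta\{k\}\wedge\xi_k$ and goal $\gamma\{k\}$.

For every subformula $\psi$, we define $\psi\langle k\rangle\in\Sigma_2$ homomorphically, again with one exception. A weak formula becomes its strong version with hold $\eta\langle k\rangle$ and goal $\gamma\langle k\rangle\vee\mathbf G(\eta\{k\})$.

Fix a word. We prove four claims by structural induction. The homomorphic cases follow from monotonicity.

(a) *If $g\le k$, then $\psi\{k\}$ implies $\psi$ at every position.* Let $\xi$ be strong and let $\xi\{k\}$ hold at $t$. If the strong version of $\xi\{k\}$ holds at $t$, we are done by induction. Otherwise $\eta\{k\}\wedge\xi_k$ holds from $t$ on. Then $\eta$ holds from $t$ on, and $\xi$ holds at late positions. So $\gamma$ holds somewhere after $t$, and $\xi$ holds at $t$.

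(b) *If $g\le k$, then $\psi\langle k\rangle$ implies $\psi$ at every position.* This follows from (a) and (F3).

(c) *If $g=k$, then $\psi$ implies $\psi\{k\}$ at late positions.* If a strong formula $\xi$ holds at $t$, then it holds at every position from $t$ up to the one that fulfils its goal. For late $t$, so does $\xi_k$.

(d) *If $g=k$, then $\psi$ implies $\psi\langle k\rangle$ at every position.* Let a weak formula hold at $t$. If its strong version holds too, we are done by induction. Otherwise $\eta$, and hence $\eta\langle k\rangle$, holds from $t$ on. By (c), $\mathbf G(\eta\{k\})$ holds at a late position.

The formula $\mathbf{GF}\,\overline{g_{k+1}}$ holds iff $g\le k$. So the equivalence follows from (b) and (d). ∎

### 3.2 Counting I: An offset for one formula

A *balanced pair* for $\psi$ is a pair $(u,v)$ of offsets such that $u$ supports $\psi$, $v$ supports $\overline\psi$, and $v\le u\le v+1$. Balance will allow us to pay only once for the more expensive argument of each operator.

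**Lemma 3.4.** Every formula of length $n$ has a balanced pair bounded by $O(n^\alpha)$, which can be constructed in $O(n)$ steps.

*Proof.* Literals and constants have the pair $(0,0)$. A pair for $\psi$ is also one for $\mathbf X\psi$. If $(u,v)$ is a pair for $\psi$, then $(v+1,u)$ is one for $\overline\psi$, so weak formulas reduce to strong ones. For $\psi_1\wedge\psi_2$ and $\psi_1\vee\psi_2$ we take $(u_1+e,v_1+e)$ with $e:=u_2+v_2$, where $\psi_2$ is the argument with the smaller bound.

Let $\xi$ be strong, and let $(u_\eta,v_\eta)$ and $(u_\gamma,v_\gamma)$ be pairs for its hold and goal. Put $s:=[\mathbf{FG}\eta]$ and $z:=[\mathbf{FG}\overline\gamma]$. By Lemma 3.2, $u_\eta+s$ and $v_\gamma+z$ are offsets. By (F1),
$$[\xi^w]\approx[\xi]+sz.\tag{1}$$
Since $\overline\xi$ is weak, an offset supporting $\overline\eta$ and $\overline\gamma$ supports $\overline\xi$. We give two rules.

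*Rule A.* With $e:=u_\gamma+v_\gamma$, put
$$u:=u_\eta+e+sz,\qquad v:=v^*+e,\qquad\text{where } v^*:=\max(v_\eta,\ u_\eta+s-1).$$
The offset $u_\eta+e$ supports $\eta$, $\gamma$, and $\overline\gamma$, and therefore $\mathbf{FG}(\eta\wedge\overline\gamma)$ and $\xi^w$. So $u$ is an offset, and by (1) it supports $\xi$.

The offset $v^*$ equals $u_\eta$ if $s=1$, and $v_\eta$ if $s=0$. In both cases
$$v^*+[\overline\eta]\approx\max(v_\eta+[\overline\eta],\ u_\eta+s-1).$$
So $v$ supports $\overline\eta$ and $\overline\gamma$, and hence $\overline\xi$. Finally, $u-v$ equals $z$ if $s=1$, and $u_\eta-v_\eta$ if $s=0$.

*Rule B.* With $e:=2u_\eta+v_\eta$, put
$$u:=\min(e+v_\gamma+z+1,\ e+u_\gamma+2s),\qquad v:=e+v_\gamma+s.$$
Both are offsets, because $e+s$ and $e+2s$ are sums of the offsets $u_\eta$, $u_\eta+s$, and $v_\eta$. Moreover, $v$ supports $\overline\eta$ and $\overline\gamma$, and hence $\overline\xi$.

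If $s=1$, then $u=e+v_\gamma+z+1$ and $u-v=z$, while $[\xi]\approx1-z$ and $[\xi^w]\approx1$. If $s=0$, then $u=e+u_\gamma$ and $u-v=u_\gamma-v_\gamma$, while $[\xi]=[\xi^w]$. In both cases
$$u+[\xi]\approx\min\big(e+v_\gamma+2,\ (u_\eta+s)+v_\eta+(u_\eta+u_\gamma+[\xi^w])\big).$$
The right-hand side is trackable, so $u$ supports $\xi$.

*The bound.* If $u_\eta\le a$ and $u_\gamma\le b$, then Rule A gives $u\le a+2b+1$, and Rule B gives $u\le3a+b+2$. We apply Rule A if $b\le2a$, and Rule B otherwise. So at every binary node the bound is at most $\min(a+2b,3a+b)+c$, where $a,b$ are the bounds of the children in some order and $c\geq 1$ is a constant. Adding $c$ to all bounds removes the additive term.

For $a,b\ge0$ we have
$$\min(a+2b,\,3a+b)\le(a^{1/\alpha}+b^{1/\alpha})^\alpha.$$
Indeed, the right-hand side is concave and homogeneous. The left-hand side is linear on the cone spanned by $(1,0),(1,2)$ and on the cone spanned by $(1,2),(0,1)$. So it suffices to check these three points, and the only nontrivial one is $5^{9/16}<2.473<2.476<1+2^{9/16}$. By induction, the bound for a formula of length $n$ is at most $cn^\alpha$. ∎

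### 3.3 Counting II: An offset for all subformulas

Summing the offsets of all subformulas would cost another factor $n$. We avoid this by splitting the formula in the middle.

**Lemma 3.5.** Every formula $\varphi$ of length $n$ has an offset bounded by $O(n^\alpha)$ that supports all its subformulas. The counters witnessing this have $O(n^{1+\alpha}\log n)$ subformulas in total.

*Proof.* For $n=1$ take $0$. Otherwise, let $\theta$ be a lowest node whose subtree has more than $n/2$ nodes, and let $\theta=y_0,y_1,\dots,y_r=\varphi$ be the path to the root. Let $y_i^0$ and $y_i^1$ result from $y_i$ by replacing this occurrence of $\theta$ with $\mathbf{ff}$ and $\mathbf{tt}$. We recursively construct offsets for $y_r^0$, $y_r^1$, and the children of $\theta$. They take care of every subformula off the path.

For $i\geq 1$, let $\sigma_i$ be the child of $y_i$ off the path, if there is one. Put $s_i:=\mathbf{FG}\sigma_i$ if $\sigma_i$ is the hold of $y_i$, and $s_i:=\mathbf{FG}\overline{\sigma_i}$ if it is the goal. If $y_i$ is neither strong nor weak, put $s_i:=\mathbf{ff}$.

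Let $\rho$ be the sum of both offsets of Lemma 3.4 for $\theta$, for all $\sigma_i$, and for all $s_i$. These formulas have total length $O(n)$, so $\rho=O(n^\alpha)$. The offset $\rho$ supports them and their negations.

Let $P_i$ and $N_i$ result from $y_i$ and $\overline{y_i}$ by weakening all strong operators on the path strictly above $\theta$. By Lemma 3.2, $\rho$ supports $P_i$ and $N_i$.

Fix a word, and let $j$ be the least index such that $s_j$ holds, or $\infty$ if there is none. By (F1) and induction on $i$, for $i<j$ the formulas $P_i$ and $N_i$ agree with $y_i$ and $\overline{y_i}$ at all positions. By (F2), if $j<\infty$ then $y_j$ is eventually constant.

*Claim 1. Some offset $\rho'\le2\rho+1$ supports every formula that $\rho$ supports, and also a formula $\tau$ stating that $j<\infty$ and $y_j$ is eventually true.*

Let $J_i:=s_i\wedge\bigwedge_{l<i}\overline{s_l}$, which states that $j=i$. For strong $y_i$, let $\Gamma_i$ be $\overline{\sigma_i}$ if $\sigma_i$ is the goal, and $N_{i-1}$ otherwise. Put
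$$\kappa:=\bigvee_{i\ge1,\ y_i\text{ strong}}(J_i\wedge\mathbf{FG}\,\Gamma_i),\qquad \tau:=\overline\kappa\wedge\bigvee_{i\ge1}(J_i\wedge\mathbf{FG}P_i).$$
If $\kappa$ holds, then $y_j$ is strong and its goal is eventually false, so $y_j$ is eventually false. If $j<\infty$ and $\kappa$ fails, then $y_j$ agrees with $P_j$ by (F1). So $\tau$ has the stated meaning.

The offset $\rho$ supports $\kappa$, whose truth does not depend on the position. Hence $\rho+[\kappa]$ is an offset. It supports $\overline\kappa$, because $\rho+[\kappa]+[\overline\kappa]=\rho+1$. So $\rho':=2\rho+[\kappa]$ proves the claim.

*Claim 2. For $i\geq 1$, at late positions $y_i$ agrees with*
$$y_i^0\vee\Big(y_i^1\wedge P_i\wedge\big(\tau\vee\textstyle\bigwedge_{l\le i}\overline{s_l}\big)\Big).\tag{2}$$

By monotonicity, $y_i^0\models y_i\models y_i^1$ and $y_i\models P_i$. If $i<j$, then $P_i$ agrees with $y_i$, and so does (2). Let $i\ge j$. If $y_j$ is eventually false, then so is $y_j^0$. Hence $y_i$ agrees with $y_i^0$ at late positions, and (2) reduces to $y_i^0$. If $y_j$ is eventually true, then so is $y_j^1$. Hence $y_i$ agrees with $y_i^1$ at late positions, and so does (2). This proves the claim.

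Let $g$ be the sum of $\rho'$ and the recursively constructed offsets. By the two claims and Lemma 3.2, $g$ supports all subformulas of $\varphi$.

The recursive calls have lengths $n_i\le(n+1)/2$, with $\sum_in_i\le3(n+1)/2$. Since $3<2^\alpha$, for large $n$ we have $\sum_in_i^p\le0.9\,n^p$ for both $p=\alpha$ and $p=1+\alpha$. Therefore $g=O(n^\alpha)$.

Outside the recursive calls we perform $O(n)$ steps on counters of range $O(n^\alpha)$. Here we compute all prefix and suffix sums of the summands of $\rho$, so that one more step yields the sum of all summands but one. The formulas $P_i$, $N_i$, and $\bigwedge_{l\le i}\overline{s_l}$ are built incrementally. These steps create $O(n^{1+\alpha}\log n)$ subformulas, and by the inequality for $p=1+\alpha$ the total has the same order. ∎

### 3.4 Counting III: The Normalization Theorem

**Theorem 3.6.** Every formula of length $n$ is equivalent to a $\Delta_2$-formula $\bigvee_{k=0}^R(\varphi_k\wedge\mathbf{GF}\chi_k)$ with $\varphi_k\in\Sigma_2$, $\chi_k\in\Sigma_1$, and $R=O(n^{16/9})$. This formula has dag size $O(n^{25/9}\log n)$ and length $2^{O(n)}$. Its dag can be computed in polynomial time.

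*Proof.* Everything but the length follows from Lemmas 3.3 and 3.5. For the length, we bound the depth by $O(n)$.

Steps other than sums add constant depth. When counters $f,f'$ of ranges $R_1\ge R_2$ are added, component $k$ of the sum depends only on $f'$ and $f_{k-R_2},\dots,f_k$. So we can merge $f'$ separately with overlapping windows of $f$ of width $2R_2$. This keeps the cost of the step and adds depth $O(\log(R_2+2))$.

In Lemma 3.4, by the choice of rule, every sum at a binary node has an argument of range $O(n_1^\alpha)$, where $n_1$ is the length of the shorter child. The node thus adds depth $O(n_1)$, and the total is $O(n)$. In Lemma 3.5 the prefix and suffix sums add one summand at a time, so they too have depth $O(n)$, as do the counters built along the path. The recursively constructed counters pass through only a constant number of further steps. Lemma 3.3 adds depth $O(n)$ if its outer disjunction is balanced. ∎

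Removing a single alternation is cheaper.

**Proposition 3.7.** Every $\Delta_3$-formula of length $n$ has an equivalent $\Delta_2$-formula of dag size $O(n^2\log n)$.

*Proof.* By negation and Boolean combination, it suffices to treat $\varphi\in\Sigma_3$. Its strong subformulas inside weak ones belong to $\Sigma_1$. For each strong node in $\Sigma_1$, the quantity $z:=[\mathbf{FG}\overline\gamma]$ is an offset, tracked by $\mathbf G\overline\gamma\in\Pi_1$. Let $g\le n$ be the sum of all these offsets. For a node $\psi\in\Sigma_1$, let $u_\psi$ be the sum of those in its subtree.

By induction, $u_\psi$ supports $\psi$. For strong $\psi$ this follows from $u_\psi+[\psi]\approx\max(u_\psi,\ u_\eta+u_\gamma+[\psi^w])$, and the other cases follow from Lemma 3.2. If the nodes are listed in postorder, then $g-u_\psi$ is a prefix sum plus a suffix sum of offsets. So $g$ supports $\psi$. All this takes $O(n)$ steps on counters of range $O(n)$, and Lemma 3.3 applies. ∎

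## 4 A Normalization Theorem for Alternating Parity Automata

An automaton has no syntax tree to recurse on. Instead, we count the solutions of its local fixpoint equations.

Fix an automaton $\mathcal A$ with $n$ states and priorities $1,\dots,d$. Given a word $w$, let $\mathit{Acc}(t)$ be the set of states from which $w_t$ is accepted. For sequences $X_1,\dots,X_d\colon\mathbb N\to2^Q$, define
$$\Phi_0(X_1,\dots,X_d)(t):=\big\{q : \{q' : q'\in X_{\Omega(q')}(t+1)\}\models\delta(q,w[t])\big\}.$$
Let $\Phi_i(X_{i+1},\dots,X_d)$ be the greatest fixpoint of $Y\mapsto\Phi_{i-1}(Y,X_{i+1},\dots,X_d)$ if $i$ is even, and the least one if $i$ is odd. The fixpoint characterization of parity games [EJ91] states that $\mathit{Acc}=\Phi_d$. In particular,
$$q\in\mathit{Acc}(t)\iff\mathit{Acc}(t+1)\models\delta(q,w[t]).\tag{3}$$

### 4.1 Threads

**Definition 4.1.** A *thread* of $w$ is a tuple $X=(X_1,\dots,X_d)$ such that $X_i=\Phi_0(X_i,\dots,X_i,X_{i+1},\dots,X_d)$ for every $i$.

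At each position a thread takes a value in $D:=(2^Q)^d$. Its equations have the form $X(t)=h_{w[t]}(X(t+1))$, for maps $h_a\colon D\to D$ that depend only on $\mathcal A$. Hence threads that differ at some position differ at all later ones, and the number $g$ of threads of $w$ is at most $|D|=2^{nd}$.

Let $S(t)\subseteq D$ be the set of values of the threads at position $t$. We have $|S(t)|\le g$, with equality at late positions. The next lemma shows that $S(t)$ eventually determines $\mathit{Acc}(t)$.

**Lemma 4.2.** For each state $q$ there is a Boolean formula $B_q$, of length $2^{O(nd)}$ and with one variable for each $x\in D$, such that for every word and at late positions $t$, we have $q\in\mathit{Acc}(t)$ iff $S(t)$ satisfies $B_q$.

*Proof.* Let $T_i$ be the set of threads with $X_1=\dots=X_i=\Phi_i(X_{i+1},\dots,X_d)$, where $T_0$ contains all threads. Call a thread an *$i$-candidate* if it belongs to $T_{i-1}$ and $X_1=\dots=X_i$.

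Let $Z$ be the tuple of the last $d-i$ components of some thread. We claim that the $i$-candidates ending in $Z$ are exactly the tuples $(Y,\dots,Y,Z)$ with $Y=\Phi_{i-1}(Y,Z)$. That candidates have this form is immediate from the definitions. Conversely, let $Y=\Phi_{i-1}(Y,Z)$. Unfolding the fixpoints one by one gives $Y=\Phi_l(Y,\dots,Y,Z)$ for all $l<i$. So the tuple satisfies the first $i$ thread equations. The other equations involve only $Z$. The tuple is therefore a thread, and it belongs to $T_{i-1}$.

Consequently, $T_i$ is obtained from $T_{i-1}$ by a *selection round*. For each $Z$, keep the candidate ending in $Z$ whose $i$-th component is greatest ($i$ even) or least ($i$ odd). After $d$ rounds only $(\mathit{Acc},\dots,\mathit{Acc})$ remains.

The rounds use three kinds of tests on threads $X,X'$:

- whether $X_{i-1}=X_i$;
- whether $X$ and $X'$ agree in all components above $i$;
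- whether they agree above $i$ and $X_i\subseteq X_i'$.

By the thread equations and monotonicity, a test that holds at position $t+1$ also holds at $t$. So a test that fails somewhere fails at all late positions. There are finitely many threads, and thus at a late position $t$ every test has the same outcome on the values at $t$ as on the whole threads. Running the rounds on the set $S(t)$ then leaves exactly $(\mathit{Acc}(t),\dots,\mathit{Acc}(t))$.

Whether $x\in D$ survives round $i$ is expressed by a formula saying that $x$ is a candidate and that no competitor violating its extremality is one. There are at most $2^n$ competitors, so each round multiplies the length by $O(2^n)$. Let $B_q$ state that some $x$ with $q\in x_d$ survives round $d$. ∎

### 4.2 The construction

**Theorem 4.3.** Every alternating parity automaton with $n$ states and $d$ priorities has an equivalent AWW[2] with at most $(2n+3)2^{nd}$ states. The length of the transition formulas grows by a factor of at most $2^{O(nd)}$.

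*Proof.* Let $\mathrm{Th}_k$ denote a positive formula stating that at least $k$ of its arguments hold. Such formulas exist with polynomial length [Val84]. We extend the new transition function $\delta'$ homomorphically to positive formulas over states. Below, $x$ ranges over $D$, and $k$ over $1,\dots,|D|$.

*Recognizing threads.* We introduce accepting states $\mathit{in}_x$, rejecting states $\mathit{out}_x$, and accepting states $\mathit{le}_k$, with
$$\delta'(\mathit{in}_x,a):=\bigvee_{h_a(x')=x}\mathit{in}_{x'},\qquad \delta'(\mathit{out}_x,a):=\bigwedge_{h_a(x')=x}\mathit{out}_{x'},$$
$$\delta'(\mathit{le}_k,a):=\mathit{le}_k\wedge\delta'\big(\mathrm{Th}_{|D|-k}(\mathit{out}_x:x\in D),a\big).$$
A solution of the thread equations from position $t$ on extends backwards to a thread. So $\mathit{in}_x$ accepts $w_t$ iff $x\in S(t)$. Its dual $\mathit{out}_x$ accepts $w_t$ iff $x\notin S(t)$. Hence $\mathit{le}_k$ accepts $w$ iff $g\le k$.

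*Removing negations.* Put $B_q$ in negation normal form. Replace each positive literal $x$ by $\mathit{in}_x$, and each negative literal $\neg x$ by $\mathrm{Th}_k(\mathit{in}_{x'}:x'\ne x)$. Conjoin $\mathrm{Th}_k(\mathit{in}_x:x\in D)$, and call the result $B_{q,k}$.

If $|S(t)|=k$, these replacements preserve truth values at $t$. If $|S(t)|<k$, the result is false at $t$. By Lemma 4.2, at late positions $t$, the formula $B_{q,k}$ is false if $g<k$, and is equivalent to $q\in\mathit{Acc}(t)$ if $g=k$.

*Simulating $\mathcal A$.* We add accepting states $q_k^+$ and rejecting states $q_k^-$, with
$$\delta'(q_k^+,a):=\delta(q,a)[p\mapsto p_k^+]\wedge\delta'(B_{q,k},a),\qquad \delta'(q_k^-,a):=\delta(q,a)[p\mapsto p_k^-\vee p_k^+].$$
The initial formula is $\bigvee_k\big(\mathit{le}_k\wedge\theta_0[p\mapsto p_k^-]\big)$.

There are $(2n+3)|D|$ states. The priority changes only on edges from a state $q_k^-$ to a state $p_k^+$, and from $\mathit{le}_k$ to $\mathit{out}_x$. After either change it stays constant. So the automaton is in AWW[2].

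*Correctness.* Assume $g\le k$. If $q_k^+$ accepts $w_t$, then $B_{q,k}$ holds at $t$, and so for late $t$ we have $q\in\mathit{Acc}(t)$. Backward induction with (3) extends this conclusion to all $t$. By König's lemma, an accepting run from $q_k^-$ has only finitely many nodes labelled by states $p_k^-$. A second backward induction shows that $q_k^-$ accepts $w_t$ only if $q\in\mathit{Acc}(t)$. Hence every word accepted by the new automaton is accepted by $\mathcal A$.

Conversely, let $\mathcal A$ accept $w$, and take $k:=g$. By (3), there is a run of $\mathcal A$ that uses only states of $\mathit{Acc}(t)$ at each position $t$. Follow it in the states $q_k^-$ up to a late position, and in the states $q_k^+$ afterwards. All formulas $B_{q,k}$ that this run requires are true, and $\mathit{le}_k$ accepts $w$. So the new automaton accepts $w$. ∎

## 5 Lower Bounds

We prove all lower bounds for AWW[2]. By Section 2.2 they carry over to the dag size of $\Delta_2$-formulas. Section 5.1 shows that an AWW[2] must pay for the *product* of two parameters, and Section 5.2 makes both parameters large.

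### 5.1 Types and readers

Fix an AWW[2]. A state is *bottom* if all states reachable from it have its priority. The *type* $\mathrm{tp}(w)$ of a word consists of the accepting bottom states that accept $w$ and the rejecting bottom states that do not. Let $\mathrm{O}(w)$ consist of all rejecting states that accept $w$ and all accepting states that do not. The set $\mathrm O(w)$ determines whether $w$ is accepted. We have:

- **(T1)** For a finite word $x$, the type $\mathrm{tp}(xw)$ is a monotone function of $\mathrm{tp}(w)$.
- **(T2)** If $w'$ shares a long enough prefix with $w$, then $\mathrm{tp}(w')\subseteq\mathrm{tp}(w)$.
- **(T3)** If $w=xw'$ with $x$ long enough, and $\mathrm{tp}(w'')=\mathrm{tp}(w')$, then $\mathrm O(w)\subseteq\mathrm O(xw'')$.

In (T2) and (T3), the required length depends only on $w$. Property (T1) follows from the transitions. Property (T2) holds because accepting bottom states, and the duals of rejecting bottom states, recognize closed sets.

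For (T3), consider an accepting run on $w$ from a rejecting state. Its accepting states are all bottom. By König's lemma it has only finitely many rejecting nodes. So after a long enough prefix it contains only states of $\mathrm{tp}(w')$, and can be continued on $w''$. The case of accepting states is dual.

**Lemma 5.1.** Assume that the language of the automaton is invariant under adding and removing finite prefixes. If $\mathrm{tp}(x^\omega)=\mathrm{tp}(y^\omega)$, then $x^\omega$ is accepted iff $y^\omega$ is.

*Proof.* Choose a finite word $z$ that maximizes $|\mathrm O(zx^\omega)|$. By (T3), there are $i$ and $j$ with
$$\mathrm O(zx^\omega)\subseteq\mathrm O(zx^iy^\omega)\subseteq\mathrm O(zx^iy^jx^\omega).$$
By maximality the three sets are equal. So $zx^\omega$ is accepted iff $zx^iy^\omega$ is. ∎

**Definition 5.2.** A *reader* with $N$ stages is a formula $K$, together with *stage letters* $a_1,\dots,a_N$ and *query letters* $r_1,\dots,r_N$, that has the following property for each $t$. Suppose that the letters occurring infinitely often in a word are $a_1,\dots,a_t$ and possibly some query letters. Then at late positions carrying $r_i$, the formula $K$ holds iff $i=t$.

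Given a reader $K$, a number $m\geq 1$, and fresh propositions $p$ and $\#$, define $\mathrm{Next}(\psi):=\mathbf X(\neg\#\,\mathbf U\,(\#\wedge\psi))$ and
$$\varphi_{K,m}:=\mathbf{GF}\Big(p\wedge K\wedge\mathrm{Next}^m\big(\mathbf X(\neg\#\,\mathbf U\,(\neg\#\wedge K))\big)\Big).$$

**Proposition 5.3.** If $K$ has $N$ stages, then every AWW[2] for $\varphi_{K,m}$ has at least $mN/\log_2(N+1)$ states.

*Proof.* We also write $\#$ for the letter $a_1\cup\{\#\}$. For a matrix $M\in\{0,1\}^{m\times N}$, let $v_M:=\#b_1\#b_2\cdots\#b_m\#$, where the word $b_j$ lists the letters $r_t$ with $M_{jt}=1$. Let $y_{jt}:=(r_t\cup\{p\})\,\#^{m-j}$.

Consider a word whose projection to the propositions of $K$ is at stage $t$ in the sense of Definition 5.2. At the start of a late occurrence of $y_{jt'}v_M$, the formula under $\mathbf{GF}$ holds iff $t'=t$ and $M_{jt}=1$.

A *$t$-loop* is a concatenation of the letters $a_1,\dots,a_t$, each used at least once, and of words $y_{jt'}v_M$ with $t'\le t$ and $M_{jt'}=0$. If $e$ is a $t$-loop, then $e^\omega\not\models\varphi_{K,m}$.

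Choose $t$-loops $e_t$ such that $\tau_t:=\mathrm{tp}(e_t^\omega)$ is inclusion-minimal among the types of $\omega$-powers of $t$-loops, and $\tau_1\supseteq\dots\supseteq\tau_N$. This is possible by (T2), because $e_t^ia_{t+1}$ is a $(t+1)$-loop for every $i\ge1$.

*Claim. If $M_{jt}=0$ and $M'_{jt}=1$, then $\mathrm{tp}(v_Me_t^\omega)\ne\mathrm{tp}(v_{M'}e_t^\omega)$.*

Assume the two types are equal. By (T2), choose $i\geq 1$ such that all words starting with $e_t^i$ have types contained in $\tau_t$. Put $x:=e_t^iy_{jt}v_M$ and $x':=e_t^iy_{jt}v_{M'}$. Since $x$ is a $t$-loop, minimality gives $\mathrm{tp}(x^\omega)=\tau_t$. By (T1) and the assumption,
$$\mathrm{tp}(x'e_t^\omega)=\mathrm{tp}(xe_t^\omega)=\mathrm{tp}(xx^\omega)=\tau_t.$$
Iterating, $\mathrm{tp}(x'^{\,l}e_t^\omega)=\tau_t$ for all $l$. So (T2) gives $\tau_t\subseteq\mathrm{tp}(x'^{\,\omega})$, and the reverse inclusion holds by the choice of $i$. Thus $x^\omega$ and $x'^{\,\omega}$ have the same type, although only the second satisfies $\varphi_{K,m}$. This contradicts Lemma 5.1 and proves the claim.

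By the claim, the sequence $(\mathrm{tp}(v_Me_t^\omega))_{t=1}^N$ determines $M$. By (T1) it is decreasing. A set of $s$ states has $(N+1)^s$ decreasing sequences of $N$ subsets. Therefore $(N+1)^s\ge2^{mN}$. ∎

### 5.2 Short formulas with many stages

We construct readers with superlinearly many stages from two auxiliary devices. A *device* is a formula together with a sequence of letters $a_1,\dots,a_L$. A word is *at stage $t$* if the letters occurring infinitely often in it are exactly $a_1,\dots,a_t$.

- The device is an *oscillator* if, at stage $t$, its formula is true at late positions when $t$ is odd, and false at late positions when $t$ is even.
- The device is a *clock* if, at stage $t$, its formula is true at late positions carrying $a_t$, and false at late positions carrying $a_i$ with $i<t$.

When we combine devices, we give them disjoint sets of propositions and take unions of their letters.

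**Lemma 5.4.** There are oscillators with $2N+1$ stages and length $O(N^{5/6})$.

*Proof.* Let $\ell_o(N)$ be the least length of an oscillator with $2N+1$ stages, and $\ell_c(N)$ that of a clock with $N+1$ stages. Both functions are monotone, since final letters can be dropped. For $N=1$, use the oscillator $\mathbf{FG}\neg a\vee\mathbf{GF}b$ with letters $\emptyset,\{a\},\{b\}$, and the clock $a\vee\mathbf{FG}\neg a$ with letters $\emptyset,\{a\}$.

*Clocks.* Let $K$ be a clock with letters $a_1,\dots,a_{N+1}$, let $p$ be an oscillator with letters $b_1,\dots,b_{2N+1}$, and let $e$ be fresh. Take the letters $a_{\lceil t/2\rceil}\cup b_t$, and add $e$ when $t$ is even. With these letters $K\wedge(p\vee e)$ is a clock. Hence
$$\ell_c(2N)\le\ell_c(N)+\ell_o(N)+O(1).\tag{4}$$

*Oscillators.* Take oscillators $p_0,\dots,p_8$ with $2N+1$ stages, clocks $K,K'$ with $N+1$ stages, and fresh propositions $f,f',c_1,\dots,c_8$. Put
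$$\gamma:=f\wedge K\wedge\bigwedge_{i=1}^8(\neg c_i\vee p_i),\qquad \pi:=\mathbf{FG}\big(\neg f'\vee\overline{K'}\vee(p_0\,\mathbf U\,\gamma)\big).$$

We generate letters one by one. Each of the eleven devices has a current letter, initially its first. To *emit* a set of fresh propositions is to append its union with the current letters. To *advance* a device is to move it to its next letter and then emit $\emptyset$.

A letter is *$f$-live* if it contains $f$ and $K$ has not advanced since it was emitted. We define *$f'$-live* in the same way with $f'$ and $K'$. At each stage, and at late positions, the following holds.

- The formula $\gamma$ holds exactly on the $f$-live letters that contain no $c_i$ with $p_i$ false.
- If $p_0$ is false, then $p_0\,\mathbf U\,\gamma$ agrees with $\gamma$. If $p_0$ is true, it holds iff some letter satisfies $\gamma$.
- The formula $\pi$ holds iff $p_0\,\mathbf U\,\gamma$ holds on all $f'$-live letters.

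First emit $\{f'\}$. Now all $p_i$ are true, no letter is $f$-live, and some letter without $f$ is $f'$-live. So $\pi$ is false. Then repeat the following round $N$ times. The value of $\pi$ after each action is given in parentheses.

1. For $i=1,\dots,8$: emit $\{f,c_i\}$ (true), and advance $p_i$ (false).
2. Emit $\{f\}$ (true), advance $p_0$ (false), and advance $K'$ (true).
3. For $i=1,\dots,8$: emit $\{f,f',c_i\}$ (false), and advance $p_i$ (true).
4. Emit $\{f'\}$ (false), advance $p_0$ (true), and advance $K$ (false).

A round restores the situation described before it. It advances each oscillator twice and each clock once, and it flips $\pi$ with each of its 38 letters. So $\overline\pi$ is an oscillator with $38N+1$ stages, and
$$\ell_o(19N)\le9\,\ell_o(N)+2\,\ell_c(N)+O(1).\tag{5}$$

We have $2.3<1.3\cdot2^{5/6}$ and $9+2\cdot1.3=11.6<19^{5/6}$. Being strict, these inequalities absorb rounding and additive constants for large $N$. So induction with (4) and (5) gives $\ell_o(N)\le AN^{5/6}$ and $\ell_c(N)\le1.3\,AN^{5/6}$ for a large enough constant $A$. ∎

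### 5.3 The bounds

**Theorem 5.5.** For every $n\ge2$ the following holds.

1. Some formula of length $O(n)$ has no equivalent AWW[2] with fewer than $\Omega(n^{11/5}/\log n)$ states.
2. Some $\Pi_3$-formula of length $O(n)$ has no equivalent AWW[2] with fewer than $\Omega(n^2/\log n)$ states.
3. Some formula of dag size $O(n)$, and hence some very weak automaton with $O(n)$ states, has no equivalent AWW[2] with fewer than $2^n/(n+1)$ states.

The same asymptotic bounds hold for the dag size of equivalent $\Delta_2$-formulas. The number of propositions grows with $n$.

*Proof.* We apply Proposition 5.3 to three readers. In (1) and (3) we start from the one-stage reader $\mathbf{tt}$ and repeatedly double the number of stages. Let $K$ be a reader with $L$ stages and letters $a_i,r_i$, and let $e,f$ be fresh.

(1) Let $p$ be an oscillator with letters $b_1,\dots,b_{2L}$. Then $K\wedge((e\wedge p)\vee(\neg e\wedge\overline p))$ is a reader with $2L$ stages. Its stage letters are $a_{\lceil t/2\rceil}\cup b_t$. Its query letters are $r_{\lceil t/2\rceil}\cup b_1$, with $e$ added when $t$ is odd. By Lemma 5.4 and a geometric sum, for $N$ a power of two we get a reader with $N$ stages and length $O(N^{5/6})$. Take $N=\Theta(n^{6/5})$ and $m=n$.

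(2) The formula $K:=\bigvee_{t=1}^n(c_t\wedge\mathbf Fb_t\wedge\mathbf G\neg b_{t+1})$ is a reader with stage letters $\{b_t\}$ and query letters $\{c_t\}$. It belongs to $\Delta_1$, so $\varphi_{K,n}\in\Pi_3$.

(3) Put $p:=\mathbf{GF}(f\wedge K)$ and $K':=K\wedge((e\wedge p)\vee(\neg e\wedge\overline p))$. Take the letters
$$a'_{2i-1}:=a_i,\qquad a'_{2i}:=r_i\cup\{f\},\qquad r'_{2i-1}:=r_i,\qquad r'_{2i}:=r_i\cup\{e\}.$$
At the new stages $2i-1$ and $2i$ the reader $K$ is at stage $i$, and $p$ holds only at the second of them. So $K'$ is a reader with $2L$ stages. The formulas $K'$ and $\overline{K'}$ together have only a constant number of subformulas more than $K$ and $\overline K$. Double $n$ times and take $m=1$. ∎

## 6 Conclusion

Guessing a number instead of a set brings the dag size of $\Delta_2$-normal forms for formulas of length $n$ down to $O(n^{25/9}\log n)$, against a lower bound of $\Omega(n^{11/5}/\log n)$. On $\Delta_3$ the upper and lower bounds are both quadratic, up to logarithmic factors. The same idea extends single exponential normalization from LTL to alternating parity automata. For weak and Büchi automata, and for every fixed number of priorities $d\geq 2$, the cost is $2^{\Theta(n)}$.

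We have not determined the exact exponent for LTL, and our polynomial bounds concern dag size rather than length. We also do not know whether the dependence on $d$ in Theorem 4.3 is optimal.
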